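# Key Agreement over an Interference Channel with Public Feedback: Linear Deterministic Capacity Region & Gaussian Capacity Region to Within Three Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two base stations transmit over an interference channel, after which each of their two users sends one public message. Each base station and its user must agree on a key that the other user cannot learn. Salimi, Jorswieck, Skoglund and Papadimitratos gave an achievable region for this problem under weak secrecy. For discrete memoryless channels, we give a region that contains theirs, is strictly larger for some channels, and is achievable under strong secrecy. We then prove an outer bound for two classes of channels. For every linear deterministic interference channel over a finite field, the new region is the secret key capacity region. For the real scalar Gaussian interference channel, it is within 3 bits per key of the capacity region, for all gains and powers. Under an explicit condition on the Gaussian parameters, we also find the exact maximum rate of a single key.

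## I. Introduction

Noisy channels supply correlated randomness, which public discussion can turn into secret keys [2], [3]. The two-terminal theory has been extended to many terminals [4], to multiple access channels with public feedback [5], and to pairwise keys over generalized multiple access channels [6]. For the interference channel (IC) without feedback, confidential messages were studied in [7], and the high-SNR secrecy sum capacity in [8], [9]. Common randomness at the transmitters can remove the high-SNR cost of secrecy [10].

Salimi, Jorswieck, Skoglund and Papadimitratos [1] introduced key agreement over an IC followed by one round of public feedback. In their main theorem, each base station (BS) sends one part of its key with a wiretap code, and its user generates a second part from the channel output. To our knowledge, this remains the best inner bound for the model, and no outer bound has been published.

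In the scheme of [1], a BS uses only the feedback of its own user. However, whatever User 2 publishes is free for the first pair, because User 2 is the very party from whom the first key is hidden. One public message can therefore reconcile the key of its sender and also remove interference for the other pair. We build a scheme on this observation and prove the following.

1. For discrete memoryless ICs, a strong-secrecy inner bound that contains the region of [1] (Theorem 1).
2. The secret key capacity region of every linear deterministic IC over a finite field (Theorems 2 and 3).
3. The secret key capacity region of every real scalar Gaussian IC to within 3 bits per key (Theorems 2 and 3).

The improvement over [1] is unbounded. For fixed nonzero Gaussian gains with a nonsingular channel matrix and equal powers, either key can have one degree of freedom. The region of [1] allows at most one half, whatever its auxiliary variables.

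Several ingredients come from earlier work. An eavesdropping terminal that helps by revealing its observation appears in [4]. We apply Han–Kobayashi splitting with non-unique decoding [11], [12] to the channel *outputs*. The auxiliary variables and the converse adapt the methods of [13]–[15] to this reversed direction. Drawing interference from a codebook is used in [16], and our codebook rates obey the resolvability conditions of [17]. The binning analysis follows [18], and an initial public message is removed by conditioning, as in [5], [18].

Section II gives the setup and Section III the theorems. Sections IV and V draw consequences for linear deterministic and Gaussian channels. Section VI concludes, and the appendices prove the theorems.

## II. Secret Key Agreement Setup

Throughout, $\{i,j\}=\{1,2\}$. Pairs are written without a subscript, as in $X=(X_1,X_2)$ and $F=(F_1,F_2)$. Logarithms are binary, $[x]^+=\max(x,0)$, and $C(x)=\frac12\log(1+x)$. The protocol is that of [1].

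*Step 1) Forward transmission.* The base stations choose $X_1^n$ and $X_2^n$ independently and send them over a memoryless IC $p(y_1,y_2|x_1,x_2)$. User $i$ receives $Y_i^n$.

*Step 2) Public feedback.* From $Y_i^n$ and private randomness, User $i$ forms a key $K_i\in\mathcal K_i$ and a public message $F_i$. BS $i$ forms $\hat K_i$ from $(X_i^n,F)$ and private randomness.

**Definition 1.** A nonnegative pair $(R_1,R_2)$ is *achievable* if some sequence of codes with $\log|\mathcal K_i|=O(n)$ satisfies, for $i=1,2$,

$$\liminf_n\tfrac1nH(K_i)\ge R_i,\qquad \Pr\{K_i\ne\hat K_i\}\to0,\qquad \tfrac1nI(K_i;K_j,Y_j^n,F)\to0.\tag{1}$$

It is *strongly achievable* if, in addition, $\log|\mathcal K_i|-H(K_i|K_j,Y_j^n,F)\to0$. The capacity region $\mathcal C$ is the set of achievable pairs.

**Remark 1.** The usual condition $\log|\mathcal K_i|=O(n)$ is not written out in [1]. Without it, a very long private string used with small probability would make every rate achievable.

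Our converse covers two classes of channels. A *linear deterministic IC* (LDIC) is

$$Y_i=\mathsf H_{ii}X_i+\mathsf H_{ij}X_j,\tag{2}$$

with arbitrary matrices over a finite field $\mathbb F$. The *Gaussian IC* (GIC) is

$$Y_i=X_i+\alpha_iX_j+N_i,\qquad \tfrac1n\mathbb E\|X_i^n\|^2\le P_i,\tag{3}$$

with arbitrary real gains $\alpha_i$, powers $P_i>0$, and independent standard normal noises.

The region $\mathcal R_0$ of [1, Theorem 1] is the closed convex hull of the nonnegative pairs with

$$R_i\le[I(V_{if};Y_i)-I(V_{if};Y_j|V_{jf})]^++[I(V_{ib};X_i|V_{if})-I(V_{ib};Y_j,V_{jf}|V_{if})]^+\tag{4}$$

for some distribution $p(y|x)\prod_i p(v_{if},x_i)p(v_{ib}|y_i)$.

## III. Main Results

Consider finite auxiliary variables with a joint distribution

$$p(q)\,p(y|x)\prod_{i=1}^2p(v_i,u_i,x_i|q)\,p(w_i,g_i,b_i|y_i,v_i,q).\tag{5}$$

For $S\subseteq\{1,2\}$, let $G_S=(G_k)_{k\in S}$ and $Z_S=(W,G_S)$. With every term conditioned on $Q$, define

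$$\begin{aligned}
f_i&=I(V_i;Y_i)-I(V_i;V_j,Y_j,W_i),\\
\lambda_i(S)&=I(X_i,V_i,U_j;B_i,G|Z_S),\\
\theta_i(S)&=I(U_j;Z_S|X_i,V_i),\\
\Lambda_i(S)&=I(G_i,B_i;V,Y_j|Z_S)+I(G_j;V,Y_i|Z_S,G_i,B_i).
\end{aligned}\tag{6}$$

For real numbers $c_1,c_2$, put $e_i(S)=c_j\mathbf 1\{j\notin S\}-c_i\mathbf 1\{i\in S\}$.

**Theorem 1.** *For a discrete memoryless IC and a distribution (5), suppose that real numbers $R_i,c_i,\rho_i$ satisfy*

$$\rho_i\ge I(U_i;V,Y|Q),\qquad \rho_1+\rho_2\ge I(U;V,Y|Q),\tag{7}$$

$$R_i+e_i(S)\le f_i+\lambda_i(S)-\Lambda_i(S)-[\rho_j-\theta_i(S)]^+\tag{8}$$

*for $i=1,2$ and all $S$. Then $([R_1]^+,[R_2]^+)$ is strongly achievable, and so is every point of the closed convex hull $\mathcal R$ of these pairs. The same holds for the GIC with $Q,V$ constant, $X_i\sim\mathcal N(0,P_i)$, and jointly Gaussian variables in (5).*

The variable $V_i$ carries a forward key, as in [1]. The variable $U_i$ is drawn from a codebook of rate $\rho_i$. By (7), this restriction is invisible to the users, yet the other BS can exploit it.

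User $i$ describes its observation in three layers. It publishes $W_i$, a bin index of $G_i$ that both base stations use, and a bin index of $(G_i,B_i)$ for its own BS. The number $c_i$ is the share of the key rate contributed by $G_i$. The proof is in Appendix I.

**Remark 2 ($\mathcal R_0\subseteq\mathcal R$ for discrete channels).** Take $Q,U,W,G$ constant, $c_i=\rho_i=0$, $V_i=V_{if}$ and $B_i=V_{ib}$. The right side of (8) becomes the sum of the two brackets of (4), without the positive parts. These brackets equal

$$H(V_{if}|Y_j,V_{jf})-H(V_{if}|Y_i)\quad\text{and}\quad H(V_{ib}|Y_j,V_{1f},V_{2f})-H(V_{ib}|X_i,V_{if}).$$

If the second is negative, make $B_i$ constant. If the first is negative, move $V_{if}$ from $V_i$ into $Q$. This turns that bracket into zero, and elsewhere it only adds conditioning to subtracted entropies. Hence (4) is recovered.

**Remark 3 (the inclusion can be strict).** Every pair satisfying (4) obeys

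$$R_i\le\min\{I(X_i;Y_i),\ I(X_i;Y_i|Y_j)\}.\tag{9}$$

For the first bound, drop the subtracted terms in (4). For the second, delete $V_{jf}$ from them and apply $I(A;B)-I(A;D)\le I(A;B|D)$ to each bracket. In both cases, finish by replacing $V_{ib}$ with $Y_i$ and using the chain rule.

For the LDIC $Y_1=X_2$, $Y_2=X_1+X_2$, (9) gives $\mathcal R_0=\{(0,0)\}$. Theorem 1 with uniform inputs, $W_2=Y_2$, $B_1=Y_1$ and the other auxiliaries constant gives $(\log|\mathbb F|,0)$.

To state the converse, we fix *reference variables* and a constant $\eta$ for each class. In both classes $Q,V,W_2$ are constant and $B_i=Y_i$, and we identify $W$ with $W_1$.

*1) LDIC, $\eta=0$.* The inputs are uniform and $U_j=\mathsf H_{ij}X_j$. Write $\langle A\rangle$ for the row space of a linear function $A$ of $X$. Define $G_j$ and $W$ by

$$\langle G_j\rangle=\langle Y_j\rangle\cap\langle X_i,Y_i\rangle,\qquad \langle W\rangle=\langle Y_1\rangle\cap\langle Y_2\rangle.$$

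*2) GIC, $\eta=\frac12$.* The inputs are $X_i\sim\mathcal N(0,P_i)$. Let $s_j=P_j/(1+\alpha_i^2P_j)$ and $\sigma^2=\operatorname{Var}(Y_1|Y_2)$. With fresh independent standard normal noises, set

$$U_j=\alpha_iX_j+N_j',\qquad G_j=Y_j+\sqrt{1+s_j}\,N_j'',\qquad W=G_1+\sqrt{\sigma^2-1-s_1}\,N_0.$$

The last root is real because $\sigma^2\ge\operatorname{Var}(Y_1|X_2,Y_2)=1+s_1$.

In both classes $W$ is a degraded version of $G_1$. Consequently every $Z_S$ is a degraded version of $(Y_i,G_j)$. The quantities (6) reduce to $f_i=0$ and

$$\lambda_i(S)=I(X_i,U_j;Y_i,G_j|Z_S),\quad\theta_i(S)=I(U_j;Z_S|X_i),\quad\Lambda_i(S)=\Lambda(S):=I(Y_1;Y_2|Z_S).\tag{10}$$

Let $\chi(S,S')=I(G_{S\setminus S'};G_{S'\setminus S}|W)$, and put

$$L_i(S)=R_i+e_i(S)-\eta\mathbf 1\{i=1\}-\eta\mathbf 1\{j\notin S\}.\tag{11}$$

Let $\mathcal O$ be the set of nonnegative pairs for which some real $c_1,c_2$ satisfy, for all $i,S,S'$,

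$$L_i(S)\le I(X;Y_i,G_j|Z_S),\tag{12}$$

$$L_i(S)\le I(X_i;Y|X_j)-I(X_i;Z_S)+\eta,\tag{13}$$

$$L_1(S)+L_2(S')\le I(X;Y)-I(X_1;Z_S)-I(X_2;Z_{S'})+\eta+\chi(S,S').\tag{14}$$

All terms are evaluated at the reference variables. Thus $\mathcal O$ is a polygon given by ranks or log-determinants, with no optimization over distributions.

**Theorem 2.** *For every LDIC and every GIC, $\mathcal C\subseteq\mathcal O$.*

**Theorem 3.**

*(a) For every LDIC, $\mathcal C=\mathcal R=\mathcal O$, under both weak and strong secrecy.*

*(b) For every GIC and every $(R_1,R_2)\in\mathcal O$, the pair $([R_1-3]^+,[R_2-3]^+)$ is strongly achievable by Theorem 1 with the reference variables.*

These theorems are proved in Appendices II and III.

## IV. Linear Deterministic Interference Channel

For invertible channels, the capacity region has a simple meaning.

**Corollary 1.** *If the block matrix $\mathsf H=(\mathsf H_{kl})$ is invertible, then $\mathcal C$ consists of the nonnegative pairs with, for $i=1,2$,*

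$$\begin{aligned}
R_i&\le H(X_i|G_j),\\
R_1+R_2&\le H(X_i)+H(X_j|G),\\
R_1+R_2&\le H(X_1|G_1)+H(X_2|G_2),\\
2R_i+R_j&\le H(X_i)+H(X_i|G)+H(X_j|G_j).
\end{aligned}\tag{15}$$

*Proof.* Here $W$ is constant. In $X=\mathsf H^{-1}Y$, the contribution of $Y_j$ to $X_i$ has row space $\langle G_j\rangle$, so $X_i$ is a function of $(Y_i,G_j)$. Condition (13) reads $R_i+e_i(S)\le H(X_i|G_S)$, and it implies (12) and (14). Eliminating $c_1,c_2$ gives (15). ∎

These are the inequalities of El Gamal and Costa [13] for an ordinary IC with inputs $Y_1,Y_2$ and outputs $X_1,X_2$. Key agreement over $\mathsf H$ thus behaves like message transmission over $\mathsf H^{-1}$.

## V. Gaussian Interference Channel

Let $\Delta=1+(1+\alpha_2^2)P_1+(1+\alpha_1^2)P_2+(1-\alpha_1\alpha_2)^2P_1P_2$, so that $\sigma^2=\Delta/(1+\alpha_2^2P_1+P_2)$. We begin with a result that has no gap.

**Corollary 2.** *If*

$$\alpha_1^2\le\big[1+\alpha_2^2-(1-\alpha_1\alpha_2)^2\big]P_1,\tag{16}$$

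*then the largest $R_1$ in $\mathcal C$ is exactly $\frac12\log\sigma^2$.*

*Proof.* Secrecy, Fano's inequality and Lemma 3(a) of Appendix II give

$$nR_1\le I(X^n;Y_1^n|Y_2^n)+o(n)\le\tfrac n2\log\sigma^2+o(n).$$

In Theorem 1, take $U_2=X_2$, $W_2=Y_2$, $B_1=Y_1$ and the other auxiliaries constant. Set $R_2=c_1=c_2=\rho_1=0$ and

$$\rho_2=I(X_2;Y)=\tfrac12\log\frac{\Delta}{1+(1+\alpha_2^2)P_1}.$$

Then $\lambda_1=\frac12\log\sigma^2$, $\Lambda_1=0$ and $\theta_1=C(P_2)$. Condition (16) is equivalent to $\rho_2\le\theta_1$. ∎

The numerical example of [1], $P_1=P_2=100$ and $\alpha_1=\alpha_2=0.2$, satisfies (16). Its maximum single-key rate is $\frac12\log(9425/105)\approx3.244$ bits.

**Corollary 3.** *Let $P_1=P_2=P\to\infty$. Either let $\alpha_1=\alpha_2=P^{(\gamma-1)/2}$ with $\gamma\ge0$, $\gamma\ne1$, or fix nonzero gains with $\alpha_1\alpha_2\ne1$ and put $\gamma=1$. Let $a=\max(\gamma,2-\gamma)$ and $b=\max(\gamma,1-\gamma)$. Then $\mathcal C/(\frac12\log P)$ converges to the region*

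$$0\le d_i\le1,\qquad d_1+d_2\le\min(a,2b),\qquad 2d_i+d_j\le a+b.\tag{17}$$

*Proof.* Put $\mu=\max(1,\gamma)$ and $\nu=[1-\gamma]^+$. Then $\Delta\asymp P^{2\mu}$, $\sigma^2\asymp\operatorname{Var}Y_1\asymp P^\mu$ and $1+s_j\asymp P^\nu$. Hence $I(Y_1;W)=O(1)$, and $W$ can be ignored.

We measure information in units of $\frac12\log P$ and neglect $O(1)$ bits. Then $I(X;Y)=2\mu$, $I(X_i;Y|X_j)=\mu$, and

$$I(X_i;Y_i,G_j)=I(X;Y_i,G_j)-I(X_j;Y_i,G_j|X_i)=(2\mu-\nu)-\gamma=\mu.$$

So (13) implies (12) and (14) to this accuracy. For $S=\emptyset,\{i\},\{j\},\{1,2\}$, the values of $I(X_i;G_S)$ are $0,\ [1-b]^+,\ [\gamma-1]^+,\ \gamma$. The right sides of (13) are therefore $\mu,b,1,\nu$. Eliminate $c_1,c_2$ as in (15), use $\mu+\nu=a$, and apply Theorems 2 and 3. ∎

Region (17) is the generalized degrees-of-freedom region of the ordinary GIC, with neither secrecy nor feedback [14]. At $\gamma=1$ the sum is $1$, whereas confidential messages without feedback attain $2/3$ for almost all gains [8]. The corner $(1,0)$ is out of reach of (4).

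**Proposition 1.** *Fix nonzero gains and let $P_1=P_2=P$. For any inputs meeting the power constraints and any auxiliaries, (4) implies $R_i\le\frac12C((1+\alpha_i^2)P)+O(1)$, where the constant depends only on the gains.*

*Proof.* Let $Y'=\alpha_iX_j+N'$ with fresh unit noise. The variable $Y_i-Y_j/\alpha_j-(1-\frac1{\alpha_1\alpha_2})Y'$ contains only noise, so $I(X;Y_i|Y_j,Y')=O(1)$. Hence

$$I(X_i;Y_i|Y_j)\le I(X_j;Y')+O(1)=I(X_j;Y_i|X_i)+O(1).$$

Adding the two bounds in (9) gives $2R_i\le I(X;Y_i)+O(1)\le C((1+\alpha_i^2)P)+O(1)$. ∎

By concavity of $C$, the bound also holds under time sharing with power control.

## VI. Conclusion

Letting both base stations use both public messages, together with suitable input codebooks, enlarges the known key rate region under a stronger secrecy criterion. The resulting scheme is optimal for all linear deterministic channels and within 3 bits per key for all real scalar Gaussian channels. We do not claim that the constant 3 is best possible, and the capacity region of a general discrete memoryless IC remains open.

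## Appendix I: Proof of Theorem 1

A *bin index of rate $r$* is the image of a sequence under a uniformly random map into $2^{nr}$ values, with rounding ignored. Different maps are independent, and an index of rate zero is omitted. A quantity is *negligible* if its mean over the maps decays exponentially in $n$. The following lemma is standard [4], [18].

**Lemma 1.** *Let $(A,\Omega)^n$ be i.i.d., with $A$ finite and $\Omega$ possibly continuous.*

*(a) Let $A=(A_1,A_2)$ and $\sum_{k\in S}t_k<H(A_S|\Omega)$ for all nonempty $S$. Bin indices of $A_1^n,A_2^n$ of rates $t_1,t_2$ are jointly uniform and independent of $\Omega^n$, up to negligible variational distance.*

*(b) Let $J$ be a function of $A^n$ with at most $2^{nr}$ values, and let $R+r<H(A|\Omega)$. A bin index of $A^n$ of rate $R$ is uniform and independent of $(J,\Omega^n)$, up to negligible variational distance.*

*Proof.* Since $\mathbb E[1/p(A|\Omega)]\le|\mathcal A|$, Chernoff bounds apply to $-\log p(A^n|\Omega^n)$. Fix a small $\epsilon>0$ and condition on $\Omega^n=\omega^n$.

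For (a), discard the sequences with $p(a_S^n|\omega^n)>2^{-n(H(A_S|\Omega)-\epsilon)}$ for some $S$. Their mean mass is exponentially small. The remaining mass of a pair of bins has the same mean for all pairs. Its variance is at most

$$2^{-2n(t_1+t_2)}\sum_{S\ne\emptyset}2^{n(\sum_{k\in S}t_k-H(A_S|\Omega)+\epsilon)}.$$

Sum the standard deviations over all pairs of bins.

For (b), discard sequences in the same way. The mass of a bin intersected with $\{J=l\}$ has variance at most $2^{-n(R+H(A|\Omega)-\epsilon)}p(l|\omega^n)$. By Cauchy–Schwarz, the standard deviations sum to at most $2^{n(R+r-H(A|\Omega)+\epsilon)/2}$. ∎

*Code construction.* We suppress the conditioning on $Q$. Fix $\delta>0$ and put

$$\begin{aligned}
t_i&=[H(U_i)-\rho_i-\delta]^+,\\
r_i&=H(G_i|W,V,Y_j)-c_i,\\
r_i'&=H(B_i|G_i,W,V,Y_j)+c_i+f_i-R_i.
\end{aligned}$$

Appending independent private uniform symbols to $G_i$ and $B_i$ leaves (6) unchanged. We may therefore assume $r_i,r_i'\ge0$.

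First consider an ideal experiment in which all variables are i.i.d. according to (5). Define the following bin indices:

- $M_i$ of $V_i^n$, at rate $H(V_i|Y_i)+2\delta$;
- $T_i$ of $U_i^n$, at rate $t_i$;
- $E_i$ of $G_i^n$, at rate $r_i$;
- $E_i'$ of $(G_i^n,B_i^n)$, at rate $r_i'+3\delta$;
- $K_i$ of $(V_i^n,G_i^n,B_i^n)$, at rate $[R_i-6\delta]^+$.

User $i$ publishes $F_i=(W_i^n,E_i,E_i')$. For now, everyone is also given $\Sigma=(Q^n,M_1,M_2,T_1,T_2)$.

*Decoding.* By Slepian–Wolf decoding, User $i$ recovers $V_i^n$ from $(Y_i^n,\Sigma)$ with negligible error.

BS $i$ knows $D^n$, where $D=(Q,X_i,V_i,W)$. Let $A=(B_i,G_1,G_2,U_j)$. Call $a^n$ typical if, for every split $A=(A',A'')$ of its four components,

$$p(a'^n|a''^n,D^n)\ge2^{-n(H(A'|A'',D)+\delta)}.$$

The true sequence is typical except with exponentially small probability. BS $i$ picks any typical $a^n$ consistent with $(E_i',E_1,E_2,T_j)$ and computes the key from $(V_i^n,g_i^n,b_i^n)$.

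Consider a competitor with $(g_i^n,b_i^n)$ wrong, and let $S=\{k:g_k^n=G_k^n\}$. Put $r(S)=r_i'+\sum_{k\notin S}r_k$. The competitor matches the indices with probability $2^{-n(r(S)+3\delta)}$ if $u_j^n$ is correct, and with an additional factor $2^{-nt_j}$ otherwise. By (5), (6) and (8),

$$\begin{aligned}
r(S)&=H(G_i,B_i|Z_S,V,Y_j)+H(G_j|Z_S,V,Y_i,G_i,B_i)+f_i-R_i-e_i(S)\\
&=H(B_i,G|Z_S)-\Lambda_i(S)+f_i-R_i-e_i(S)\\
&\ge H(B_i,G|G_S,U_j,D)+[\rho_j-\theta_i(S)]^+.
\end{aligned}$$

Since $H(U_j)-\theta_i(S)=H(U_j|G_S,D)$, we also have

$$r(S)+t_j\ge H(B_i,G,U_j|G_S,D)-\delta.$$

The numbers of typical competitors of the two kinds are at most $2^{n(H(B_i,G|G_S,U_j,D)+\delta)}$ and $2^{n(H(B_i,G,U_j|G_S,D)+\delta)}$. By the union bound, the error probability is negligible.

*Security analysis.* Suppose $R_i>6\delta$. The rates of $K_i,M_i,E_i,E_i'$ sum to $H(V_i,G_i,B_i|V_j,Y_j,W)-\delta$. Apply Lemma 1(b) with

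$$A=(V_i,G_i,B_i),\qquad J=(M_i,E_i,E_i'),\qquad\Omega=(Q,V_j,Y_j,W,G_j,B_j).$$

It shows that $K_i$ is uniform and independent of $(K_j,Y_j^n,F,Q^n,M_1,M_2)$, up to negligible distance.

By (7) and Lemma 1(a), $(T_1,T_2)$ is independent of $(Q,V,Y,W,G,B)^n$ up to negligible distance. These sequences determine all the other indices. Hence $K_i$ is uniform and independent of $(K_j,Y_j^n,F,\Sigma)$, up to negligible distance.

*Removing $\Sigma$.* Let each user generate its three layers from its estimate of $V_i^n$. This changes the joint distribution negligibly. Fix the maps, and then a value of $\Sigma$, for which the sum of the two error probabilities and the two secrecy distances is exponentially small.

Given $\Sigma$, the triples $(V_i^n,U_i^n,X_i^n)$ of the two base stations are independent, and the channel law is unchanged. Each BS can therefore sample its triple privately. To make $\hat K_i$ a stochastic function of $(X_i^n,F)$, resample $V_i^n$ given $(X_i^n,\Sigma)$, which preserves the error probability.

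Finally, a small variational distance $\epsilon$ implies $\log|\mathcal K_i|-H(K_i|K_j,Y_j^n,F)\le\epsilon\log(|\mathcal K_i|/\epsilon)$ [4, Lemma 1]. This tends to zero. Letting $\delta\to0$ and time sharing proves the discrete case.

*Gaussian channel.* The argument used finiteness only of the auxiliaries. Scale the inputs by a factor slightly below one. Exceeding the power constraint then has exponentially small probability, and in that event the BS sends zero.

Next quantize $U,W,G,B$, but not $X$ or $Y$. By the chain rule, each quantity in (6) and (7) is a signed sum of unconditional mutual informations of two kinds. Those between BS variables and user variables are at most $I(X;Y)<\infty$. Those between variables of different users are at most $I(Y_1;Y_2)<\infty$. Each converges as the quantization is refined, and its Gaussian limit is continuous in the scale factor. The rate loss can thus be made arbitrarily small. ∎

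## Appendix II: Proof of Theorem 2

Put $\beta=\eta\log3$.

**Lemma 2.** *The reference variables satisfy:*

- *(a) $I(Y_1;W|Y_2)\le\eta$ and $I(Y_j;G_j|X_i,Y_i)\le\eta$;*
- *(b) $\Lambda(S)+\chi(S,S')\le I(Y_1;Y_2|W)\le\eta$;*
- *(c) $I(X_j;Y_i,G_j|X_i,U_j)\le\beta$;*
- *(d) $I(X_i,U_j;Y_j|Y_i,G_j)\le\beta$;*
- *(e) $I(X_1;X_2|U,Y)\le\eta$.*

*Proof.* The term $\chi$ vanishes unless $\{S,S'\}=\{\{1\},\{2\}\}$. The first inequality of (b) then follows from the chain rule for $I(Y_1,G_1;Y_2,G_2|W)=I(Y_1;Y_2|W)$.

*LDIC.* Parts (a) and (c) are functional dependences. Two linear functions of a uniform vector are independent given the intersection of their row spaces. This gives (b), and also (d) because $\langle X_i,U_j\rangle=\langle X_i,Y_i\rangle$. For (e), $(U,Y)$ is equivalent to a function of $X_1$ together with a function of $X_2$.

*GIC.* We have $\operatorname{Var}(X_j|U_j)=s_j$, $\operatorname{Var}(Y_j|X_i,Y_i)=1+s_j$ and $\alpha_i^2s_j\le1$.

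Both terms in (a) equal $C(1)=\frac12$. For (b), $\operatorname{Var}(Y_1|W)\le\sigma^2$ and $\operatorname{Var}(Y_1|W,Y_2)=\sigma^2/2$. The term in (c) equals $C(\alpha_i^2s_j+\frac{s_j}{2+s_j})\le C(2)$.

For (d), $\operatorname{Var}(Y_j|Y_i,G_j)\le1+s_j$, whereas

$$\operatorname{Var}(Y_j|X_i,U_j,Y_i)=1+\frac{s_j}{1+\alpha_i^2s_j}\ge\frac{1+s_j}2.$$

Conditioning further on $G_j$ leaves a variance of at least $(1+s_j)/3$.

For (e), the inverse covariance matrix $\Gamma$ of $X$ given $(U,Y)$ has $\Gamma_{jj}=s_j^{-1}+1+\alpha_i^2\ge1+2\alpha_i^2$ and $\Gamma_{12}=\alpha_1+\alpha_2$. Hence $\Gamma_{11}\Gamma_{22}-2\Gamma_{12}^2\ge(1-2\alpha_1\alpha_2)^2\ge0$. The squared conditional correlation is therefore at most $\frac12$. ∎

Now take any sequence of codes satisfying (1). Bold letters denote length-$n$ sequences under the code, and plain letters keep their reference distribution. Generate $\mathbf G$ and $\mathbf W$ from $\mathbf Y$ through the reference test channels, independently of the terminals' private randomness.

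**Lemma 3.** *Let $A,D$ be linear functions of $X$ and, for the GIC, of Gaussian noises independent of the inputs.*

*(a) For the LDIC, $H(\mathbf A|\mathbf D)\le nH(A|D)$. For the GIC, $h(\mathbf A|\mathbf D)\le nh(A|D)$, after linearly redundant components are deleted.*

*(b) $I(\mathbf X_1;\mathbf X_2|\mathbf Z_S)\le nI(X_1;X_2|Z_S)+n\eta$.*

*Proof.* (a) For the LDIC, given $D$, the variable $A$ lies in a coset of size $2^{H(A|D)}$.

For the GIC, subtract from each $A_t$ the reference linear MMSE estimate based on $D_t$. Because the inputs are independent, their time-averaged covariance is at most $\operatorname{diag}(P_1,P_2)$. The averaged error covariance is thus at most the reference one. Apply the Gaussian maximum entropy bound and the concavity of $\log\det$.

(b) Write $Z_S=\mathsf a_1X_1+\mathsf a_2X_2+N$, with $N=0$ for the LDIC. Let $Z'=\mathsf a_1X_1+N'$, where $N'$ is an independent copy of $N$. By (a),

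$$I(\mathbf X_1;\mathbf X_2|\mathbf Z_S)=I(\mathbf X_1;\mathbf Z')-I(\mathbf X_1;\mathbf Z_S)\le I(\mathbf X_1;\mathbf Z'|\mathbf Z_S)\le nI(X_1;Z'|Z_S).$$

Moreover, $I(X_1;Z'|Z_S)=I(X_1;X_2|Z_S)+I(X_1;Z_S|Z')$. The last term is at most $I(X_1;Z_S|Z',X_2)$. This is zero for the LDIC and has the form $C(2x)-C(x)\le\frac12$ for the GIC. ∎

By (a), a mutual information that equals a conditional entropy minus an input-independent noise entropy is at most $n$ times its reference value. This covers $I(\mathbf X;\mathbf A|\mathbf D)$ and both terms of Lemma 2(a).

*Step 1: rate splitting.* Define

$$k_i=H(K_i|\mathbf Y_j,F,\mathbf W),\qquad nc_i=I(K_i;\mathbf G_i|\mathbf Y_j,F,\mathbf W).$$

We have $I(K_1;\mathbf W|\mathbf Y_2,F)\le I(\mathbf Y_1;\mathbf W|\mathbf Y_2)\le n\eta$ and $I(K_2;\mathbf W|\mathbf Y_1,F)=0$. So (1) gives

$$k_i\ge n(R_i-\eta\mathbf 1\{i=1\})-o(n).$$

Write $\mathbf Z=\mathbf Z_S$. Given $(\mathbf Y_j,\mathbf W)$, the sequence $\mathbf G_j$ is independent of all other variables. Therefore

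$$k_i+ne_i(S)=H(K_i|\mathbf Y_j,F,\mathbf Z)+I(K_j;\mathbf G_j|\mathbf Y_i,F,\mathbf Z).\tag{18}$$

*Step 2: removing the keys and the public messages.* We claim that

$$nL_i(S)\le\min\{I(\mathbf X_i;\mathbf Y|\mathbf Z),\ I(\mathbf X;\mathbf Y_i,\mathbf G_j|\mathbf Z)\}+o(n).\tag{19}$$

We use Fano's inequality, $H(K_i|\mathbf X_i,F)=o(n)$, and the independence of $\mathbf Y_1$ and $\mathbf Y_2$ given $(\mathbf X,\mathbf Z)$.

If $j\in S$, the second term of (18) vanishes. The first is at most $I(\mathbf X_i;\mathbf Y_i|\mathbf Y_j,\mathbf Z)+o(n)$. This mutual information is at most $I(\mathbf X_i;\mathbf Y|\mathbf Z)$, and also at most $I(\mathbf X,\mathbf Y_j;\mathbf Y_i|\mathbf Z)=I(\mathbf X;\mathbf Y_i|\mathbf Z)$. So (19) holds.

If $j\notin S$, then (18) is at most $\Phi+o(n)$, where

$$\Phi=I(\mathbf X_i;\mathbf Y_i|F,\mathbf Z)+I(\mathbf Y_j;\mathbf G_j|\mathbf Y_i,F,\mathbf Z).$$

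The messages $F$ are generated from $\mathbf Y$, and $\mathbf Z$ is degraded from $(\mathbf Y_i,\mathbf G_j)$. Hence

$$I(\mathbf Y_j;\mathbf G_j|\mathbf X_i,\mathbf Y_i,F,\mathbf Z)\le I(\mathbf Y_j;\mathbf G_j|\mathbf X_i,\mathbf Y_i,\mathbf Z)\le I(\mathbf Y_j;\mathbf G_j|\mathbf X_i,\mathbf Y_i)\le n\eta.\tag{20}$$

It follows that

$$\Phi\le I(\mathbf X_i;\mathbf Y_i,\mathbf G_j|F,\mathbf Z)+n\eta\le I(\mathbf X_i;\mathbf Y|\mathbf Z)+n\eta.$$

Alternatively, the first term of $\Phi$ is at most $I(\mathbf X,F_j;\mathbf Y_i,F_i|\mathbf Z)=I(\mathbf X;\mathbf Y_i|\mathbf Z)$. By (20), the second is at most

$$I(\mathbf Y_j;\mathbf G_j|\mathbf Y_i,\mathbf Z)\le I(\mathbf X;\mathbf G_j|\mathbf Y_i,\mathbf Z)+n\eta.$$

Together with (11), these two bounds on $\Phi$ prove (19).

*Step 3: single-letter bounds.* The second bound in (19) and Lemma 3(a) give (12). For (13), Lemma 3 yields

$$I(\mathbf X_i;\mathbf Y|\mathbf Z)\le I(\mathbf X_1;\mathbf X_2|\mathbf Z)+I(\mathbf X_i;\mathbf Y|\mathbf X_j,\mathbf Z)\le n\big[I(X_i;X_j,Y|Z_S)+\eta\big],$$

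and $I(X_i;X_j,Y|Z_S)=I(X_i;Y|X_j)-I(X_i;Z_S)$.

For (14), independence of the inputs gives

$$I(\mathbf X_1;\mathbf Y|\mathbf Z_S)+I(\mathbf X_2;\mathbf Y|\mathbf Z_{S'})\le\Psi:=I(\mathbf X;\mathbf Y)-I(\mathbf X_1;\mathbf Z_S)-I(\mathbf X_2;\mathbf Z_{S'}).$$

Let $\mathbf Z_\cap=\mathbf Z_{S\cap S'}$ and $\mathbf Z_\cup=\mathbf Z_{S\cup S'}$. Expand $I(\mathbf X;\mathbf Y)$ along $\mathbf Z_\cap,\mathbf Z_\cup,\mathbf Y$, and use the independence of $\mathbf G_1,\mathbf G_2$ given $(\mathbf X,\mathbf W)$. This gives

$$\begin{aligned}
\Psi={}&I(\mathbf X_1;\mathbf X_2|\mathbf Z_\cap)+I(\mathbf X;\mathbf Y|\mathbf Z_\cup)+I(\mathbf X_2;\mathbf Z_S|\mathbf X_1,\mathbf Z_\cap)\\
&+I(\mathbf X_1;\mathbf Z_{S'}|\mathbf X_2,\mathbf Z_\cap)-I(\mathbf G_{S\setminus S'};\mathbf G_{S'\setminus S}|\mathbf W).
\end{aligned}$$

Drop the last term and apply Lemma 3 to the other four. The same identity for the reference variables shows that the resulting bound is $n$ times the right side of (14).

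The numbers $c_i$ are bounded in $n$. Passing to a convergent subsequence removes the $o(n)$ terms. ∎

## Appendix III: Proof of Theorem 3

Fix $(R_1,R_2)\in\mathcal O$ with its numbers $c_1,c_2$. We show that Theorem 1 applies to $(R_1-6\eta,R_2-6\eta)$. This proves (b), and together with Theorem 2 it proves (a).

Put $\ell_i(S)=R_i-6\eta+e_i(S)+\Lambda(S)$. Condition (8) is then the pair of conditions

$$\ell_i(S)\le\lambda_i(S),\tag{21}$$

$$\ell_i(S)+\rho_j\le\lambda_i(S)+\theta_i(S).\tag{22}$$

By (11) and Lemma 2(b),

$$\begin{aligned}
\ell_i(S)&\le L_i(S)-3\eta-\eta\mathbf 1\{j\in S\},\\
\ell_1(S)+\ell_2(S')&\le L_1(S)+L_2(S')-7\eta-\chi(S,S').
\end{aligned}\tag{23}$$

*Step 1: condition (21).* By (12) and Lemma 2(c),

$$L_i(S)-\lambda_i(S)\le I(X_j;Y_i,G_j|X_i,U_j,Z_S)\le\beta.\tag{24}$$

Since $\beta\le3\eta$, (23) gives (21).

*Step 2: the codebook rates.* Let $m_i=\min_S\{\lambda_i(S)+\theta_i(S)-\ell_i(S)\}$, so that (22) means $\rho_j\le m_i$. By Lemma 2(d),

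$$\lambda_i(S)+\theta_i(S)=I(X_i,U_j;Y_i,G_j)-I(X_i;Z_S)\ge I(X_i,U_j;Y)-I(X_i;Z_S)-\beta.\tag{25}$$

Combining (14), (23) and (25) gives

$$\begin{aligned}
m_1+m_2&\ge I(X_1,U_2;Y)+I(X_2,U_1;Y)-I(X;Y)+6\eta-2\beta\\
&=I(U;Y)-I(X_1;X_2|U,Y)+6\eta-2\beta\\
&\ge I(U;Y)+\beta.
\end{aligned}\tag{26}$$

The last step uses Lemma 2(e) and $3\log3<5$. If $m_i\ge I(U_j;Y)$ for both $i$, then $\rho_j=m_i$ satisfies (7) and (22), and we are done.

*Step 3: the remaining case.* From now on, fix $i$ with $\tau:=I(U_j;Y)-m_i>0$. Choose $\rho_j=I(U_j;Y)$ and $\rho_i=m_j-\tau$. By (26), $\rho_i\ge I(U_i;Y|U_j)+\beta$. Since $U_1$ and $U_2$ are independent, (7) holds. Also, by Lemma 2(c),

$$\theta_j(S)\le I(U_i;Z_S|U_j)+I(X_j;Z_S|U)\le I(U_i;Y|U_j)+I(X_j;Y_i,G_j|X_i,U_j)\le\rho_i.$$

Pair $j$ satisfies (22) with slack at least $\tau$. Because $\theta_j(S)\le\rho_i$, it also satisfies (21) with slack at least $\tau$.

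Pair $i$ violates (22) by the amount

$$\xi(S):=\ell_i(S)+I(U_j;Y)-\lambda_i(S)-\theta_i(S)\le\tau.$$

The chain rule gives $I(X_i;Y|X_j)+I(U_j;Y)=I(X_i,U_j;Y)+I(X_1;X_2|U_j,Y)$. Hence (13), (23) and (25) imply

$$\xi(S)\le I(X_1;X_2|U_j,Y)+\beta-2\eta-\eta\mathbf 1\{j\in S\}.\tag{27}$$

It remains to transfer the slack of pair $j$ to pair $i$.

*Step 4: the GIC.* Replace $c_j$ with $c_j-\tau$. Each $\ell_j(S)$ grows by at most $\tau$, which the slack absorbs. For $j\notin S$, $\ell_i(S)$ falls by $\tau$, so (22) now holds. For $j\in S$, $\ell_i(S)$ is unchanged, and we show that $\xi(S)\le0$ already.

If $\alpha_i^2>\frac32$, then

$$I(X_1;X_2|U_j,Y)\le I(X_j;X_i,Y|U_j)=C((1+\alpha_i^2)s_j)\le\tfrac12\log\tfrac83.$$

So (27) gives $\xi(S)\le\frac12\log\frac83+\frac12\log3-\frac32=0$.

If $\alpha_i^2\le\frac32$, then Lemma 2(d) and $j\in S$ give

$$I(U_j;Y)-\theta_i(S)\le I(U_j;Y|X_i,Z_S)\le I(U_j;Y_i|X_i,Z_S)+\beta.$$

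Adding the first inequality of (24) and using (23), we obtain

$$\xi(S)\le I(X_j;Y_i|X_i,Z_S)+\beta-2.$$

Here $I(X_j;Y_i|X_i,Z_S)\le I(X_j;Y_i|X_i,G_j)\le C(\alpha_i^2(2+s_j))\le C(4)$. Thus $\xi(S)\le\frac12\log15-2<0$, which proves (b).

*Step 5: the LDIC.* Now $\eta=\beta=0$ and $\tau=\max_S\xi(S)$, so (27) gives $\tau\le I(X_1;X_2|U_j,Y)$. In the output space of User $j$, let

$$\mathcal M=\mathsf H_{j1}(\ker\mathsf H_{i1})\cap\mathsf H_{j2}(\ker\mathsf H_{i2}),\qquad\kappa=\log|\mathcal M|.$$

Given $(U_j,Y_i)$, the inputs are independent and uniform on cosets of these two kernels. Counting dimensions gives $I(X_1;X_2|U_j,Y)=\kappa$. Hence $0<\tau\le\kappa$.

Choose a complement $\mathcal M'$ of $\mathcal M$. The input space of BS $k$ is the direct sum of the preimage $\mathsf H_{jk}^{-1}(\mathcal M')$ and a subspace of $\ker\mathsf H_{ik}$ that $\mathsf H_{jk}$ maps bijectively onto $\mathcal M$. The channel therefore splits into another LDIC and a parallel adder $\bar Y=\bar X_1+\bar X_2$ on $\mathcal M$, which only User $j$ sees. Among the reference auxiliaries, the adder contributes only $\bar X_i$ to $U_i$ and $\bar Y$ to $B_j$.

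Let $Q=1$ with probability $\tau/\kappa$, and $Q=0$ otherwise. When $Q=1$, delete $\bar X_i$ from $U_i$, append $\bar X_j$ to $U_j$, and append $\bar Y$ to $W_j$.

Each of $\bar X_1,\bar X_2$ is by itself independent of $Y$, so the bounds in (7) do not change. In (6), every $\theta_i(S)$ rises by $\tau$, every $\lambda_j(S)$ falls by $\tau$, and nothing else changes. The rise restores (22) for pair $i$, and the slack of pair $j$ absorbs the fall. Therefore $\mathcal O\subseteq\mathcal R\subseteq\mathcal C\subseteq\mathcal O$, which proves (a). ∎
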